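# Mixed equilibria in multiagent ski-rental

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent ski-rental, $n$ agents pledge money towards a group license of price $B$, and each minimizes its own competitive ratio. Istrate, Bonchiş and Bogdan characterized the pure equilibria of this game and left mixed equilibria open. We characterize mixed equilibria, and show that for $n<B$ no pure equilibrium withstands randomized deviations.

Our main result is that, for $B\ge n^2$, the best competitive ratio a mixed equilibrium can guarantee to all agents is $1+\Theta(n^{-3/2})$. For pure equilibria it is $1+\Theta(1/n)$. The lower bound holds for all profiles of independent randomized algorithms, so it also limits the robustness of equilibria with predictions.

## 1 Introduction

Consider colleagues who pay daily for a service and could pool their money for a permanent license. None of them knows how long they will need the service. Agreeing on a purchase date exposes each of them to the same risk, that of paying a share on their last day of use. A single customer can hedge this risk by buying on a random day, which lowers the competitive ratio from about $2$ to $e/(e-1)$ [10]. A group has a harder task. Its members toss their coins separately, their pledges must still add up to the price, and each would like the others to pay.

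Istrate, Bonchiş and Bogdan [8, 9] model this situation as an online game in the sense of Engelberg and Naor [4]. The main theorem of [8] describes all equilibria among deterministic algorithms. Mixed equilibria are posed there as an open problem, and randomized algorithms are also left open in the companion paper [9]. Wang et al. [14] obtain optimal randomized policies for a different multiagent ski-rental problem, where a group pass is split evenly and agents do not choose pledges. Equilibria of randomized strategies under worst-case objectives have been studied for finite games [7] and for scheduling [2].

**Contributions.** We address two questions about the game of [8].

> (1). What are its equilibria when agents may randomize? Do the pure equilibria survive?
>
> (2). How small can the competitive ratios be at such an equilibrium?

The answers are as follows.

> - We extend the characterization of equilibria to randomized algorithms (Theorem 3). A pure equilibrium survives only if every agent is 1-competitive, which is impossible for $n<B$.
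> - For $B\ge n^2$ we construct exact mixed equilibria in which every agent has ratio $1+O(n^{-3/2})$ (Theorem 5(b)). Deterministic algorithms cannot beat $1+\Theta(1/n)$.
> - The exponent $3/2$ is optimal, even for profiles that are not equilibria (Theorem 5(a)).

Randomized opponents can be benchmarked in two natural ways, according to whether the offline optimum sees their coins. Our results hold for both.

**Broader impact.** It is known that in large groups with independent private signals, a typical agent has influence $O(1/\sqrt n)$ on a collective decision [1]. Our lower bound is a related statement about timing: agents with good competitive ratios cannot make the date of a joint purchase very uncertain. The argument uses only two simple deviations, and may be useful in other online cost-sharing games.

**Outline.** Section 2 collects tools and Section 3 defines the game. Section 4 characterizes mixed equilibria, and Section 5 contains the main result. Section 6 applies it to equilibria with predictions. The main text explains the ideas, and the Appendix gives complete proofs.

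## 2 Preliminaries

Write $\mathbb N=\{1,2,\dots\}$, $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ and $z_+=\max(z,0)$. The value at $\infty$ of a nondecreasing function on $\mathbb N$ is its limit. We use two classical results.

**Proposition 1** (convex distance inequality [13]). *Let $\Omega=\prod_{i=1}^n\Omega_i$ be a finite product probability space and let $A\subseteq\Omega$ be nonempty. Put*
$$\operatorname{dist}(x,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{z\in A}\sum_{i:\,x_i\ne z_i}\alpha_i .$$
*Then $\Pr[A]\cdot\Pr[\operatorname{dist}(\cdot,A)\ge s]\le e^{-s^2/4}$ for all $s\ge0$.*

**Proposition 2** (Poincaré–Miranda, see [11]). *Let $F:[0,b]^n\to\mathbb R^n$ be continuous. Suppose that for every $i$ we have $F_i(x)\le0$ when $x_i=0$ and $F_i(x)\ge0$ when $x_i=b$. Then $F$ has a zero.*

We also need three standard facts about $L\sim\mathrm{Bin}(n-1,1/2)$:

- each value has probability at most $1/\sqrt n$;
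- $\Pr[L-\mathbb EL\ge z]\le e^{-2z^2/n}$ for $z\ge0$ [6];
- $\mathbb E(L-\mathbb EL)_+=\Theta(\sqrt n)$.

## 3 The Multiagent Ski-Rental Problem

**Definition 1** ([8, 9]). There are $n\ge2$ agents and a license of integer price $B\ge2$. A *schedule*, or deterministic predictionless algorithm, is a map $f_i:\mathbb N\to\{0,\dots,B\}$ giving the pledge of agent $i$ on each day. Let $S(t)=\sum_if_i(t)$. The license is bought on the first day $\tau$ with $S(\tau)\ge B$, and $\tau=\infty$ if there is no such day. On day $\tau$ agent $i$ pays $y_i=f_i(\tau)$. On earlier days pledges are void and the agent pays a rent of 1. An agent with active time, or *horizon*, $T\in\mathbb N$ thus pays
$$\mathrm{cost}_i(f,T)=\begin{cases}T&\text{if }T<\tau,\\ \tau-1+y_i&\text{if }T\ge\tau.\end{cases}$$

As in [8], when agent $i$ is evaluated the others are assumed to carry out their algorithms, and the adversary chooses the horizon of $i$.

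The price that $i$ faces on day $t$ is $p^i_t=(B-\sum_{j\ne i}f_j(t))_+$. Put $P^i_t=t-1+p^i_t$ and $M_i=\min_tP^i_t\le B$. An agent who knows $T$ and all prices has optimal cost $\min(T,M_i)$.

A *randomized algorithm* is a probability distribution over schedules. In a profile $W=(W_1,\dots,W_n)$ the schedules are drawn independently. We write $C_i(W,T)=\mathbb E\,\mathrm{cost}_i(f,T)$.

**Definition 2.** The *hindsight* and *ex-ante* benchmarks are
$$\mathrm{OPT}^{\rm hind}_i(T)=\mathbb E\min(T,M_i),\qquad \mathrm{OPT}^{\rm ante}_i(T)=\min_g C_i((g,W_{-i}),T),$$
where $g$ ranges over schedules. Fix one of them and call it $\mathrm{OPT}_i$.

The *competitive ratio* $c_i(W)$ is the least $c\ge1$ such that $C_i(W,T)\le c\cdot\mathrm{OPT}_i(T)$ for all $T$. It is $\infty$ if no such $c$ exists. A horizon $T\in\overline{\mathbb N}$ is *tight* for $i$ if equality holds at $T$ with $c=c_i(W)$. The profile $W$ is a *mixed equilibrium* if no agent can lower its ratio by switching to another randomized algorithm.

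Both benchmarks are nondecreasing in $T$, do not depend on $W_i$, and equal $\Pr[p^i_1>0]$ at $T=1$. They satisfy
$$\mathrm{OPT}^{\rm hind}_i(T)\le\mathrm{OPT}^{\rm ante}_i(T)\le\min(T,B).$$
Against deterministic opponents, both coincide with the benchmark of [8]. By a *pure equilibrium* we mean an equilibrium in the sense of [8], where both the algorithms and the deviations are deterministic.

## 4 Multiagent Ski-Rental: The Randomized Case

The following is the counterpart of Theorem 1 of [8] for randomized algorithms.

**Theorem 3.** *For either benchmark:*

*(a). There is always a mixed equilibrium with all ratios below $e/(e-1)$. In every mixed equilibrium all ratios are finite and $\mathbb E\tau<\infty$.*

*(b). A profile $W$ is a mixed equilibrium iff all ratios are finite and, for every agent $i$ with $c_i(W)>1$, there is a sequence $1=s(1)\ge s(2)\ge\dots\ge0$ such that:*

- *(i). $s(T)>s(T+1)$ only if $T$ is tight for $i$, and $\lim_t s(t)>0$ only if $\infty$ is tight for $i$;*
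- *(ii). against $W_{-i}$, the algorithm $W_i$ minimizes the discounted cost $\mathbb E\big[\sum_{t<\tau}s(t)+s(\tau)y_i\big]$, where the last term is omitted if $\tau=\infty$.*

*(c). A deterministic profile is a mixed equilibrium iff all its ratios equal 1. Such a profile exists iff $n\ge B$.*

**Highlights of Proof Ideas.** Part (b) applies minimax duality in the manner of Yao [15], with $s$ recording the tail weights of the adversary's optimal mixture of horizons. For (a), one agent runs the algorithm of [10] and the others ride free. For (c), the worst horizons of a deterministic algorithm either all favor buying optimally or all favor renting. Mixing in a little of the favored behavior lowers the ratio. $\square$

Thus for $n<B$ every equilibrium found in [8] is unstable once agents can toss coins. The equilibrium in part (a) is stable, but one agent pays for the whole license and gains nothing from the group. We next show that cost sharing can be restored.

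## 5 The Best Competitive Ratio at Equilibrium

The deterministic baseline is an easy consequence of the analysis in [8].

**Proposition 4.** *The minimum of $\max_ic_i$ over deterministic profiles is $1+(\lceil B/n\rceil-1)/B$. It is attained by a pure equilibrium.*

*Proof.* We may assume $\tau<\infty$. Some agent pays $y_i\ge\lceil B/n\rceil$, and the horizon $\tau$ gives
$$c_i\ge\frac{\tau-1+y_i}{\min(\tau,B)}\ge1+\frac{y_i-1}B.$$
The bound is met when the agents split the price as evenly as possible on day $B$ and make no other pledges. This is a pure equilibrium, since buying alone on any day gives ratio at least $2-1/B$. $\square$

Our main result improves the order of the excess over 1.

**Theorem 5.** *For either benchmark:*

*(a). If $B>n$, every profile $W$ satisfies*
$$\frac1n\sum_{i=1}^n c_i(W)\ \ge\ 1+10^{-5}\Big(1-\frac nB\Big)n^{-3/2}.$$

*(b). There is an absolute constant $K$ such that, whenever $B\ge n^2$, some mixed equilibrium $W$ has $c_i(W)\le1+Kn^{-3/2}$ for all $i$.*

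*Hence for $B\ge n^2$ the best ratio at a mixed equilibrium is $1+\Theta(n^{-3/2})$, both for the worst-off agent and on average.*

### 5.1 The lower bound

**Highlights of Proof Ideas.** An agent who pays $y_i$ regrets it if its horizon ends soon afterwards. Summed over horizons, this regret is $\binom{y_i}2$. Let $\sigma\approx\|y\|_2\ge B/\sqrt n$. If $\tau$ is concentrated in a window of length $\ell\ge\sigma$, then some horizon carries total regret of order $\sigma^2/\ell$.

It remains to show that the window has length $O(\sigma)$. By Proposition 1, raising the daily total by $O(\sigma)$ would typically move the purchase to the start of the window. Any one agent can do this at an extra cost of $O(\sigma)$. So a much longer window would itself cause large regret. The total regret is therefore $\Omega(B/\sqrt n)$, shared among $n$ agents whose benchmarks are at most $B$. $\square$

### 5.2 The equilibrium

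Let $B\ge n^2$ and put
$$d=\lfloor B/n^2\rfloor,\qquad w=nd,\qquad R=B-nw,\qquad \gamma=6w/\sqrt n .$$
Split $R$ as evenly as possible into integers $u_1,\dots,u_n$. Then $0\le u_i\le n\le w$ and $B/(2n)<w\le B/n$.

> **Algorithm 1** (the *ramp* with start day $a\ge2$, for agent $i$).
>
> Draw a fair bit $x_i$. On day $t_j=a+j(n-1)d$, for $j=0,\dots,n$, pledge $u_i+jd+wx_i$. On all other days pledge 0.

Let $L_i$ be the number of agents other than $i$ whose bit is 0. Define
$$Y_i=a-1+u_i+w(1+L_i),\qquad V_i=\mathbb EY_i,\qquad m_i(T)=\mathbb E\min(T,Y_i).$$

**Lemma 6.** *Suppose all agents other than $i$ follow the ramp.*

*(i). $P^i_t\ge Y_i$ for every $t\ge a$.*

*(ii). If $i$ also follows the ramp, then $\tau-1+y_i=Y_i$, whatever the value of $x_i$.*

*(iii). In that case the expected cost of $i$ is $m_i(T)=T$ for $T<a$, and at most $m_i(T)+\gamma$ for every $T$.*

**Highlights of Proof Ideas.** From one ramp day to the next, the other agents lower the price for $i$ by exactly the rent paid in between. An agent with a long horizon is therefore indifferent to its own bit, much as players are indifferent to waiting in a war of attrition [3]. Mixing over whether to contribute is likewise familiar from threshold public goods games [12]. Here the bits spread the purchase over about $\sqrt n$ ramp days, so the regret at any one horizon is only $O(w/\sqrt n)$.

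This alone does not give an equilibrium. If the worst horizon is finite, an agent may profit by holding back. We therefore tune the profile so that $\infty$ is tight.

For the hindsight benchmark it is enough to delay the ramp until buying alone on day 1 is occasionally better in retrospect. For the ex-ante benchmark we add a rarely used opportunity to buy on day 1. Proposition 2 then makes the horizons $1$ and $\infty$ tight for all agents simultaneously. $\square$

## 6 Equilibria with Predictions

In [8], agents may also receive predictions of their own horizons. A profile is an *equilibrium with predictions* with parameters $(\lambda_i,\mu_i)_{i\le n}$ if each agent $i$ is $\lambda_i$-competitive for every vector of predictions, and $\mu_i$-competitive when its prediction is correct. This follows the robustness and consistency framework of Purohit, Svitkina and Kumar [5]. It is asked in [8] which parameters are feasible. The definition applies unchanged to randomized algorithms, and we can determine the order of the best robustness.

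**Corollary 7.** *Let $B\ge n^2$. The infimum of $\max_i\lambda_i$ over equilibria with predictions of randomized algorithms is $1+\Theta(n^{-3/2})$.*

*Proof.* Fixing the predictions gives a profile with $c_i\le\lambda_i$, to which Theorem 5(a) applies. Conversely, agents who ignore their predictions and play the equilibrium of Theorem 5(b) achieve $\lambda_i=\mu_i=1+Kn^{-3/2}$. $\square$

## 7 Limitations of our Study

The ramp raises each pledge by at least one dollar per step, which is why it needs $B\ge n^2$. For $n<B<n^2$ we prove the lower bound but no matching upper bound. Our constants are not optimized, and the advantage over pure equilibria is established for large $n$.

Our equilibria rest on indifference, so best responses need not be unique. We also inherit from [8] the assumption that an agent can count on the others to carry out their algorithms.

## 8 Conclusions and Open Problems

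For $B\ge n^2$, private randomness destroys every pure equilibrium of multiagent ski-rental. It also creates new equilibria whose excess ratio is smaller by a factor of order $\sqrt n$, and no larger gain is possible.

The range $n<B<n^2$ and the sharp constant in Theorem 5 remain open. It would also be interesting to determine the worst mixed equilibrium, and the full tradeoff between robustness and consistency for randomized agents.

## 9 Appendix

### 9.1 Proof of Theorem 3

We first note that a finite ratio is always available. If $\mathrm{OPT}_i(1)=0$, the others buy on day 1 almost surely, and pledging nothing has ratio 1. Otherwise, pledging $B$ on day 1 has ratio at most $B/\mathrm{OPT}_i(1)$. So in equilibrium all ratios are finite, and $\mathbb E\tau-1\le C_i(W,\infty)\le c_iB$. This proves the second sentence of (a).

**(b).** Fix $i$ and write $C(U,T)=C_i((U,W_{-i}),T)$. Nonnegative nonincreasing sequences $s$ correspond to finite measures $\mu$ on $\overline{\mathbb N}$ through $s(t)=\mu\{T\ge t\}$. Summing costs day by day shows that the discounted cost of $U$ is
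$$D(U)=\int C(U,T)\,d\mu(T).$$
Condition (i) says that $\mu$ is carried by the tight horizons. Let $c=c_i(W)$. An agent with $c=1$ is best-responding, so assume $1<c<\infty$. This forces $\mathrm{OPT}_i(1)>0$.

Suppose (i) and (ii) hold. Then for every $U$,
$$c_i(U,W_{-i})\int\mathrm{OPT}_i\,d\mu\ \ge\ D(U)\ \ge\ D(W_i)\ =\ c\int\mathrm{OPT}_i\,d\mu .$$
So $W_i$ is a best response.

Conversely, let $W_i$ be a best response, and put $h_U=C(U,\cdot)/\mathrm{OPT}_i$. The functions $h_U$ with $h_U(\infty)<\infty$ form a convex set $\mathcal H$ of continuous functions on the compact space $\overline{\mathbb N}$. It is disjoint from the open convex set $\mathcal G=\{x:\max x<c\}$.

By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\pi$ with $\int x\,d\pi\le\int h\,d\pi$ for all $x\in\mathcal G$ and $h\in\mathcal H$. The set $\mathcal G$ is closed under subtracting nonnegative functions, so $\pi\ge0$. Normalize $\pi$ to mass 1. Then $\int h\,d\pi\ge c$ on $\mathcal H$. Since $h_{W_i}\le c$, the measure $\mu=\pi/\mathrm{OPT}_i$ is carried by the tight horizons, and $D(W_i)=c$.

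Now take any $U$ with $D(U)<\infty$. Let $U^N$ follow $U$ before day $N$ and pledge $B$ on day $N$. Then $h_{U^N}\in\mathcal H$, so
$$c\le D(U^N)\le D(U)+B\,s(N-1)\Pr\nolimits_U[\tau>N-1].$$
The last term tends to 0, because $\sum_ts(t)\Pr_U[\tau>t]\le D(U)$. Hence $D(U)\ge c$. Rescaling so that $s(1)=1$ gives (i) and (ii).

**(a).** Let $z=1-1/B$ and $c=1/(1-z^B)<e/(e-1)$. Agent 1 chooses a day $t\le B$ with probability $(c/B)z^{B-t}$ and pledges $B$ on that day. Nobody else pledges.

Every other agent pays $\min(T,\tau-1)=\min(T,M_i)$ and has ratio 1. The expected expense of agent 1 on day $t\le B$ is $cz^{B-t}+c(1-z^{B-t})=c$. So its ratio is $c$, and every horizon is tight. For $s(t)=z^{t-1}$, every schedule of agent 1 has discounted cost $B$. By (b), the profile is a mixed equilibrium.

**(c).** A profile with all ratios 1 is clearly an equilibrium. Conversely, suppose a deterministic mixed equilibrium has $c=c_i>1$. Then $c$ and $\tau$ are finite, $M=M_i\ge1$, and $\mathrm{OPT}_i(T)=\min(T,M)$.

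- Suppose $\tau\ge M$. Then $f_i$ has ratio 1 at all $T<M$. Let $g$ pledge only on the first day $t$ with $P^i_t=M$, in the amount $p^i_t$. Its cost never exceeds $M$, so it has ratio 1 at all $T\ge M$.
- Suppose $\tau<M$. Then $f_i$ has ratio 1 at $T<\tau$, ratio $c$ at $T=\tau$, and ratio at most $c\tau/(\tau+1)$ at $T>\tau$. Let $g$ pledge only on day $\tau+1$, in the amount $B$. It has ratio 1 at all $T\le\tau$.

In both cases $g$ has bounded ratio at all horizons. Playing $g$ with a sufficiently small positive probability, and $f_i$ otherwise, gives a ratio below $c$. This is a contradiction.

Finally, if all ratios are 1, then $\tau-1+y_i\le\mathrm{OPT}_i(\tau)\le\tau$ for all $i$. Hence $B\le\sum_iy_i\le n$. If $n\ge B$, letting $B$ agents pledge 1 on day 1 makes all ratios equal to 1. $\square$

### 9.2 Proof of Theorem 5(a)

Let $\rho=B\sum_i(c_i-1)$. We must show that $\rho\ge10^{-5}(1-n/B)B/\sqrt n$. We may assume $\rho<\infty$, so that $\mathbb E\tau<\infty$.

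Suppose that for each $i$ the schedule $g_i$ is computed from $f_i$ alone. It is then independent of $f_{-i}$, so its expected cost is at least $\mathrm{OPT}_i(T)$ for either benchmark. Since $\mathrm{OPT}_i\le B$, for every $T\in\overline{\mathbb N}$ we get
$$\sum_i\mathbb E\big[\mathrm{cost}_i(f,T)-\mathrm{cost}_i((g_i,f_{-i}),T)\big]\le\rho. \tag{1}$$

**Step 1: cancelling late pledges.** Fix $T\in\mathbb N$. Let $g_i(t)=f_i(t)$ if $t-1+f_i(t)\le T$, and $g_i(t)=0$ otherwise. The cost under $g_i$ is always at most $T$. It equals the cost under $f_i$ whenever the latter is at most $T$. So (1) gives
$$\sum_i\mathbb E\,(\mathrm{cost}_i(f,T)-T)_+\le\rho. \tag{2}$$

**Step 2: raising pledges.** For an integer $\delta\ge1$, let $\tau_\delta\le\tau$ be the first day with $S(t)\ge B-\delta$. If agent $i$ alone switches to $g_i=\min(f_i+\delta,B)$, the license is bought on day $\tau_\delta$. At $T=\infty$ the agent then pays at most $\tau_\delta-1+f_i(\tau_\delta)+\delta$.

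These $n$ bounds add up to $n(\tau_\delta-1+\delta)+S(\tau_\delta)$. The original costs add up to $n(\tau-1)+S(\tau)$. Also $S(\tau_\delta)\le S(\tau)$, because either $\tau_\delta=\tau$ or $S(\tau_\delta)<B$. So (1) gives
$$\mathbb E[\tau-\tau_\delta]\le\delta+\rho/n. \tag{3}$$

**Step 3: choosing a scale.** Since $\sum_iy_i\ge B$, we have $\|y\|_2\ge B/\sqrt n$. The numbers $\frac15(\frac45)^k$, $k\ge0$, sum to 1. Hence for some $k\ge0$, with $\sigma=2^{k+1}B/\sqrt n$, the event
$$F=\{\sigma/2\le\|y\|_2<\sigma\}$$
has probability $\theta\ge\frac15(\frac45)^k$. Note that $\sigma\ge1$. As $2(4/5)^3>1$,
$$\theta^3\sigma\ge\frac{2B}{125\sqrt n}. \tag{4}$$
If $\rho\ge\sigma$ we are done, so assume $\rho<\sigma$. Let $r\in\mathbb N$ be a median of $\tau$ conditioned on $F$. Both $F\cap\{\tau\le r\}$ and $F\cap\{\tau\ge r\}$ have probability at least $\theta/2$.

**Step 4: concentration of the purchase day.** Let $\delta=\lceil4\sigma/\theta\rceil\le5\sigma/\theta$ and $A=\{\tau_\delta>r\}$. We claim that $\Pr[A]\le\theta/8$, and may assume that $A$ is nonempty.

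The events $A$ and $F\cap\{\tau\le r\}$ depend only on the first $r$ days. We can therefore work in the finite product space whose $i$-th coordinate is the restriction of $f_i$ to those days.

Take $f\in F\cap\{\tau\le r\}$, with purchase day $\tau$ and payments $y$, and take any $f'\in A$. Pledges are nonnegative, so
$$B-\delta>\sum_if'_i(\tau)\ge\sum_{i:\,f'_i=f_i}y_i\ge B-\sum_{i:\,f'_i\ne f_i}y_i .$$
Choosing $\alpha=y/\|y\|_2$ shows that $\operatorname{dist}(f,A)\ge\delta/\sigma\ge4/\theta$. By Proposition 1,
$$\Pr[A]\cdot\theta/2\le e^{-4/\theta^2}\le\theta^2/16,$$
which proves the claim.

By (3), $\mathbb E[\tau-\tau_\delta]\le6\sigma/\theta$. Put $\ell=48\sigma/\theta^2$. Markov's inequality gives $\Pr[\tau-\tau_\delta>\ell]\le\theta/8$. Together with the claim, this yields $\Pr[\tau>r+\ell]\le\theta/4$. So the event
$$G=F\cap\{r\le\tau\le r+\ell\}$$
has probability at least $\theta/4$.

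**Step 5: summing over horizons.** Let $I$ be the set of integers in $[r,r+\ell+\sigma]$. Then $|I|\le50\sigma/\theta^2$. On $G$ every $y_i$ is less than $\sigma$, so
$$\sum_{T\in I}\sum_i(\mathrm{cost}_i(f,T)-T)_+=\sum_i\binom{y_i}2=\frac{\|y\|_2^2-\|y\|_1}2\ge\Big(1-\frac nB\Big)\frac{\sigma^2}8 .$$
The last step uses $\|y\|_2^2\ge\|y\|_1^2/n\ge(B/n)\|y\|_1$ and $\|y\|_2\ge\sigma/2$. Summing (2) over $T\in I$ now gives
$$\frac{50\sigma}{\theta^2}\,\rho\ \ge\ \frac\theta4\Big(1-\frac nB\Big)\frac{\sigma^2}8 .$$
Thus $\rho\ge(1-n/B)\theta^3\sigma/1600$, and (4) completes the proof. $\square$

### 9.3 Proof of Lemma 6

**(i).** On day $t_j$ the other agents pledge $R-u_i+(n-1)jd+w(n-1-L_i)$ in total. Since $B=R+nw$,
$$t_j-1+B-\sum_{k\ne i}f_k(t_j)=Y_i. \tag{5}$$
So $P^i_{t_j}\ge Y_i$. On any other day $t\ge a$ we have $P^i_t=t-1+B\ge a-1+u_i+nw\ge Y_i$.

**(ii).** Let $L$ be the total number of zero bits. Then $S(t_j)=B+(j-L)w$. So $\tau=t_L$ and $S(\tau)=B$, and (5) gives $\tau-1+y_i=Y_i$.

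**(iii).** The case $T<a$ is clear, since $\tau\ge a$ and $Y_i\ge a$. In general $y_i=u_i+Ld+wx_i$ lies in $[1,3w]$, because $x_i=0$ implies $L\ge1$. Hence $\tau\le Y_i<\tau+3w$.

The cost therefore equals $\min(T,Y_i)$ unless $\tau\le T<Y_i$. In that case it exceeds $\min(T,Y_i)$ by $Y_i-T<3w$. The possible values of $Y_i$ are spaced $w$ apart, and each has probability at most $1/\sqrt n$. So the expected excess is at most $(w+2w+3w)/\sqrt n=\gamma$. $\square$

### 9.4 Proof of Theorem 5(b)

For $n$ below any fixed threshold, the equilibrium of Theorem 3(a) suffices once $K$ is large enough. We may therefore assume that $n$ is large. All asymptotic notation refers to $n\to\infty$ and is uniform in $B\ge n^2$.

We have
$$3Bn^{-3/2}\le\gamma\le6Bn^{-3/2},\qquad V_i=a-1+u_i+\tfrac{n+1}2w\le a+0.6B .$$
In particular $\gamma\to\infty$. The distributions of the $Y_i$ differ by shifts of at most 1, and increasing $a$ by 1 shifts each of them by 1.

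#### The hindsight benchmark

All agents follow the ramp. Since $P_t^i=t-1+B$ for $t<a$, Lemma 6 gives $M_i=\min(B,Y_i)$. Let $\eta_i=\mathbb E(Y_i-B)_+$.

*Choosing the start day.* At $a_0=\lceil B/4\rceil$ we have $V_i\le0.9B$. So $Y_i>B$ requires $L_i-\mathbb EL_i\ge n/10$. Also $Y_i-B\le a_0\le B$. Hence $\eta_i\le Be^{-n/50}<4\gamma$.

Let $a_1$ be the largest start day for which all $V_i\le B$. At $a_1$ all $V_i>B-2$, so
$$\eta_i\ge\mathbb E(Y_i-V_i)_+-2=\Omega(w\sqrt n)>4\gamma.$$

Take the first $a\in[a_0,a_1]$ with $\min_i\eta_i\ge4\gamma$. Then for all $i$,
$$B/4\le a\le V_i\le B,\qquad 4\gamma\le\eta_i\le4\gamma+2 .$$

*The ratio.* For $T\ge B$ the benchmark equals $V_i-\eta_i$, which lies in $[a,B]$. The ratio at $\infty$ is thus $h_i=V_i/(V_i-\eta_i)$, and
$$1+4\gamma/B\le h_i\le1+(16\gamma+8)/B .$$
We compare the other horizons with $h_i$.

- For $T<a$ the ratio is 1.
- For $a\le T\le B$ the benchmark is $m_i(T)\ge B/4$. By Lemma 6(iii) the ratio is at most $1+4\gamma/B\le h_i$.
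- For $T\ge B$ the cost is at most $V_i$, so the ratio is at most $h_i$.

Hence $c_i=h_i=1+O(n^{-3/2})$.

*Best response.* Consider any schedule for $i$ at $T=\infty$. If it pledges $B$ before day $a$, it costs at least $B\ge V_i$. Otherwise, by Lemma 6(i), it costs at least $Y_i$ for every outcome of the bits. So every algorithm has expected cost at least $V_i$ at $\infty$, and ratio at least $h_i$.

#### The ex-ante benchmark

Put
$$\Gamma=10\gamma,\qquad \varepsilon=\Gamma/B,\qquad v=\max\Big(3,\Big\lceil\frac{\Gamma+2}{n-1}\Big\rceil\Big),\qquad b=B-(n-1)v .$$
Then $\varepsilon=\Theta(n^{-3/2})$, $nv=o(B)$, $b=(1-o(1))B$ and $b+\Gamma+2\le B$. Choose the start day so that
$$b+\Gamma\le V_i\le b+\Gamma+2\qquad\text{for all }i.$$
This gives $V_i\le B$ and $a\ge B/4$.

On day 1, agent $i$ pledges $b$ with probability $\beta_i$ and $v$ otherwise, independently of its bit. From day 2 on it follows the ramp. The license is bought on day 1 exactly when someone pledges $b$. We will choose $\beta\in[0,\bar\beta]^n$, where $\bar\beta=4\varepsilon/B$. All estimates below are uniform on this cube.

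Fix $i$ and drop it from the notation $V_i,m_i,\mathrm{OPT}_i$. Let $q_0,q_1,q_2$ be the probabilities that none, exactly one, and at least two of the other agents pledge $b$. The price for $i$ on day 1 is then $b$, $v$ and $0$, respectively. With $\zeta=\sum_{j\ne i}\beta_j$,
$$1-q_0\le\zeta\le n\bar\beta=o(1/B),\qquad q_2\le\zeta^2/2\le\zeta(1-\zeta)\le q_1 .$$

*Costs of arbitrary schedules.* Fix a schedule $g$ for $i$ and condition on day 1 failing. This event is independent of the bits. If $g$ pledges $B$ on some day in $[2,a)$, its cost is at least $\min(T,B)\ge m(T)$. Otherwise its cost is at least $\min(T,Y_i)$, by Lemma 6(i). In both cases the conditional expected cost is at least $m(T)$.

This gives the following lower bounds on the expected cost of $g$. The second row defines $A_1$ and $A_\infty$.

| First pledge | $T=1$ | $T=\infty$ |
|---|---|---|
| $g(1)<v$ | $1-q_2$ | $(1-q_2)V$ |
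| $v\le g(1)<b$ | $A_1=q_0+(1-q_0)v$ | $A_\infty=q_0V+(1-q_0)v$ |
| $g(1)\ge b$ | $b$ | $b$ |

The two options prescribed for agent $i$ attain the second and third rows exactly. The same argument shows that
$$\min(b,\,q_0m(T))\le\mathrm{OPT}(T)\le b\qquad\text{for all }T. \tag{6}$$
Since $q_0V=V-o(1)>b$, we get $\mathrm{OPT}(\infty)=b$. Also $\mathrm{OPT}(1)=1-q_2$ and $A_\infty=b+\Gamma+O(1)$.

*Choosing $\beta$.* The ratios of agent $i$ at the horizons $1$ and $\infty$ are
$$h_i(1)=\frac{\beta_ib+(1-\beta_i)A_1}{1-q_2},\qquad h_i(\infty)=\frac{\beta_ib+(1-\beta_i)A_\infty}{b}=1+(1+o(1))\varepsilon .$$
Both are continuous in $\beta$.

If $\beta_i=0$, then $h_i(1)-1=O(n\bar\beta v)=o(\varepsilon)$. If $\beta_i=\bar\beta$, then $h_i(1)-1\ge\bar\beta(b-1)=(4-o(1))\varepsilon$. By Proposition 2 there is a $\beta$ with $h_i(1)=h_i(\infty)$ for every $i$. Fix this $\beta$, let $W$ be the resulting profile, and call the common value $h_i$.

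*No other horizon is worse.* Put $\xi=\beta_ib+(1-q_0)v$. Since $v\ge3$,
$$h_i-1\ge\beta_i(b-1)+(1-\beta_i)(1-q_0)(v-1)\ge0.6\,\xi .$$
In particular $\xi=O(\varepsilon)$.

Let $2\le T<\infty$. If $\mathrm{OPT}(T)=b$, the ratio at $T$ is at most $h_i(\infty)$, because costs are nondecreasing. Otherwise (6) gives $\mathrm{OPT}(T)\ge q_0m(T)$. By Lemma 6(iii),
$$C_i(W,T)\le\xi+q_0\big(m(T)+\gamma\mathbf 1_{T\ge a}\big).$$

- For $T<a$, the ratio exceeds 1 by at most $\xi/(2q_0)\le0.6\,\xi\le h_i-1$.
- For $T\ge a$, we have $m(T)\ge B/4$. The ratio exceeds 1 by at most $4\xi/(q_0B)+4\gamma/B=(0.4+o(1))\varepsilon<h_i-1$.

Hence $c_i=h_i=1+O(n^{-3/2})$, and the horizons $1$ and $\infty$ are both tight.

*Best response.* Let $\alpha=(A_\infty-b)/(b-A_1)\in(0,1)$. Give weight $\alpha$ to the horizon 1 and weight 1 to the horizon $\infty$. The second and third rows of the table both have weighted cost $(1+\alpha)b$. The weighted cost of the first row exceeds that of the second by
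$$q_1(V+\alpha)-(1+\alpha)(q_1+q_2)v\ \ge\ q_1(V-4v)\ \ge\ 0 .$$
So every algorithm has weighted cost at least that of $W_i$, which equals
$$h_i\big(\alpha\,\mathrm{OPT}(1)+\mathrm{OPT}(\infty)\big).$$
Every algorithm therefore has ratio at least $h_i$ at one of these two horizons, and $W$ is a mixed equilibrium. $\square$
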